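\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Random Limit of Event-Triggered Scalar Delay Systems with Rapidly Decaying Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Gharesifard, and Braverman showed that the rate $b$ of the term $ae^{-bt}$ in their event-triggering condition for time-delay systems may be arbitrarily large. We determine what the solutions do as $b\to\infty$, for smooth scalar systems with one constant delay, negative delayed feedback, an additive control with nonzero gain, and a relative threshold in $(0,1)$ outside a countable set. For a generic positive initial function from which the purely relative triggering rule reaches zero, the solutions have no limit. Their distribution over $b$, however, converges. The limit is a random process that obeys the relative rule, passes through its Zeno times, and draws a new independent uniform phase at each of them. Its law does not depend on $a$. The same process is the limit in law, without averaging over $b$, when the initial function carries an arbitrarily small nondegenerate random perturbation.
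\end{abstract}

\section{Introduction}\label{Sec1}

In~\cite{ZGB1}, Zhang, Gharesifard, and Braverman added a term $ae^{-bt}$ to the relative triggering rule of~\cite{Tab}. The term is needed because the state of a delay system can reach zero in finite time, and the relative rule then generates infinitely many events~\cite{ZG}. In~\cite{ZGB2} they proved global asymptotic stability and removed the upper bound on $b$. Arbitrary rates are also admitted in~\cite{Zh} (see also~\cite{JZ}). For large $b$ the added term is negligible at every fixed $t>0$. One may therefore expect the solution to approach a solution of the relative rule, continued through its Zeno times in some canonical way. We have found no study of this limit.

We show that, for scalar systems with negative delayed feedback, a canonical continuation exists and is random. When the state leaves zero, the relative rule samples it along a geometric progression, but does not fix the position, or \emph{phase}, of that progression. Under the smoothness and nonresonance conditions of Assumption~\ref{A}, and for a generic positive initial function, we prove that the phases selected at successive zeros become independent and uniformly distributed when $b$ ranges over a long interval. Neither the system nor the initial function is random in this statement.

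Different regularizations of a Zeno system are known to give different continuations~\cite{JELS}, and deterministic continuations of mechanical systems were proposed in~\cite{AZGS}. A random limit of a vanishing regularization is called \emph{spontaneous stochasticity} in fluid mechanics. For non-Lipschitz ordinary differential equations, limits that depend on a subsequence were studied in~\cite{DM}, and a universal random limit was obtained in~\cite{DMR} from a random regularization and a chaotic attractor. A lattice model with a uniformly distributed zero-noise limit was constructed in~\cite{MR}. For the statistical description of nonconvergent deterministic regularizations, see~\cite{Ruf} and its references. We take the point of view from these works. The mechanism here is different: the phase at one zero affects the time of the next zero, and the threshold multiplies that time by $b$.

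Section~\ref{Sec2} formulates the problem. Section~\ref{Sec3} studies the continuations of the relative rule, and Section~\ref{Sec4} identifies the continuation selected by a given $b$. The limit theorems are proved in Section~\ref{Sec5}. An example and conclusions follow in Sections~\ref{Sec6} and~\ref{Sec7}.

\section{Problem Formulation}\label{Sec2}

Fix $\tau>0$. Let $\mathcal{C}^1$ be the Banach space of continuously differentiable real functions on $[-\tau,0]$, and let $\mathcal{P}$ be its open convex subset of positive functions. Let $\mathcal{X}$ be the space of continuous functions on $[-\tau,\infty)$ with locally uniform convergence. We write $\T=\R/\mathbb{Z}$, and $\Theta=(\Theta_1,\Theta_2,\dots)$ for a sequence of independent uniform random variables on $\T$, with law $\mathbb{P}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Consider the system
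\begin{equation}\label{sys}
\dot x(t)=f\big(x(t),x(t-\tau)\big)+k\big(x(t_i)\big),\quad t\in[t_i,t_{i+1}),\qquad x|_{[-\tau,0]}=\varphi\in\mathcal{P},
\end{equation}
with $t_0=0$ and event times
\begin{equation}\label{rule}
t_{i+1}=\inf\big\{t\ge t_i : |x(t_i)-x(t)|=\gamma\big(x(t),ae^{-bt}\big)\big\},\qquad \gamma(x,h)=(\rho^p|x|^p+h^p)^{1/p}.
\end{equation}
Here $a,b>0$, $p\ge1$, and $0<\rho<1$. This is the condition $\chi(|\epsilon|)=\sigma\alpha_1(|x|)+\chi(ae^{-bt})$ of~\cite{ZGB1,ZGB2} on the sampling error $\epsilon$, for $\alpha_1(s)=c_1s^p$, $\chi(s)=c_2s^p$, and $\rho^p=\sigma c_1/c_2$. Put
\[
\ell_+=-\ln(1-\rho),\qquad \ell_-=\ln(1+\rho).
\]
The following conditions are in force throughout.

\begin{assumption}\label{A}
\leavevmode
\begin{itemize}
\item[(i)] $f=f(x,y)$ is $C^2$, $k$ is $C^1$, their first derivatives are bounded, and $f(0,0)=k(0)=0$;
\item[(ii)] $f_y<0$ everywhere, and $k'(0)\neq0$;
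\item[(iii)] $\ell_+/\ell_-$ is irrational.
\end{itemize}
\end{assumption}

If (iii) fails, then $(1+\rho)^m(1-\rho)^n=1$ for some positive integers $m,n$, so $\rho$ is an algebraic integer. Hence (iii) excludes only countably many values, and it holds whenever $\rho^2$ is rational.

Denote the solution of~\eqref{sys}--\eqref{rule} by $x^b(\varphi)$. By Gronwall's inequality, on each bounded interval it has a Lipschitz constant that is independent of $b$ and locally uniform in $\varphi$. An event requires a displacement of at least $ae^{-bt}$, so the solution is global and free of Zeno behavior.

For $a=0$, the event that follows a sample $w\neq0$ occurs when the state reaches $w/(1+\rho)$ or $w/(1-\rho)$. We call this the \emph{relative rule}.

\begin{definition}\label{def.ideal}
Let $\omega=(\varphi,\theta)\in\mathcal{P}\times\T^{\mathbb{N}}$. An \emph{ideal solution} $X=X(\omega)$ is a locally Lipschitz extension of $\varphi$ to $[-\tau,\infty)$ with a locally finite, possibly empty, set of zeros $z_1<z_2<\cdots$, together with a set of event times that contains $0$ and accumulates only at zeros, such that
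\begin{itemize}
\item[(a)] away from the zeros, $X$ satisfies~\eqref{sys} with the relative rule;
\item[(b)] in a right neighborhood of $z_j$, the event times are the times at which $\ell_+^{-1}\ln|X|\in\theta_j+\mathbb{Z}$.
\end{itemize}
\end{definition}

We also need a notion of almost every initial function. A countable set $D\subset\mathcal{C}^1$ of nonzero functions vanishing at $0$ is called \emph{total} if its span is uniformly dense among the continuous functions vanishing at $0$.

\begin{definition}
A Borel probability measure $\nu$ on $\mathcal{P}$ is \emph{diffuse} if there is a total set $D$ such that, for every $\psi\in D$, the conditional measures of $\nu$ on the lines parallel to $\psi$ are absolutely continuous.
\end{definition}

For example, take $\varphi_*\in\mathcal{P}$, any $\delta>0$, and independent standard normal variables $\xi_n$. The law of
\begin{equation}\label{gauss}
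\varphi(s)=\varphi_*(s)+\delta\sum_{n\ge0}\xi_n\frac{(s/\tau)^n}{n!},
\end{equation}
conditioned on $\varphi\in\mathcal{P}$, is diffuse with $D=\{s^n:n\ge1\}$. It charges every nonempty open subset of $\mathcal{P}$, because polynomials are dense in $\mathcal{C}^1$.

Our objective is to show that $x^b(\varphi)$ is asymptotically distributed as $X(\varphi,\Theta)$.

\section{Ideal Solutions}\label{Sec3}

The spacing of the zeros in the first lemma is the classical slow oscillation property of negative delayed feedback.

\begin{lemma}\label{lem.exist}
Each $\omega$ has exactly one ideal solution. Its zeros satisfy $z_{j+1}>z_j+\tau$, and $\dot X(t)\to f(0,X(z_j-\tau))\ne0$ as $t\to z_j$.
\end{lemma}

\begin{proof}
We construct $X$ from one zero to the next. Start at $t=0$, or at an event just after $z_j$. Suppose for definiteness that $X$ is positive there and, in the second case, negative on $[z_j-\tau,z_j)$. As long as the relative rule applies, $X$ stays positive and the held sample lies in $(0,2X)$. Hence
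\[
\dot X(t)=P(t)X(t)+R(t)X(t-\tau)
\]
with $P,R$ bounded and $R<0$, and $X$ is Lipschitz on bounded intervals. Either the construction continues for all time, or the events accumulate at a finite time $z$. In the latter case $X(z)=0$, because consecutive samples differ by $\rho$ times the later one.

On $(z_j,z_j+\tau)$ the delayed term is positive, so $X\exp(-\int P)$ increases and $z>z_j+\tau$. Thus $X>0$ on $[z-\tau,z)$. For the first zero this follows from $\varphi>0$. Every continuation therefore satisfies $\dot X(t)\to f(0,X(z-\tau))<0$ as $t\to z$. It is monotone near $z$, and its inverse function $S$ solves
\begin{equation}\label{inverse}
\frac{\mathrm{d}S}{\mathrm{d}x}=\frac{1}{f\big(x,X(S-\tau)\big)+k\big(Q(x)\big)},
\end{equation}
where $Q(x)$ is the sample held when the state equals $x$. For small $x<0$, the step function $Q$ is prescribed by Definition~\ref{def.ideal}(b). The right-hand side is bounded, measurable in $x$, and Lipschitz in $S$, so there is exactly one local solution with $S(0)=z$.
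\end{proof}

Let $\mathcal{E}$ be the closed countable set of event times and zeros of $X$. We label the event times $t_i$ by a countable index set, use $i\pm1$ for neighboring events, and write $x_i=X(t_i)$. An event $t_i>0$ is \emph{grazing} if $\dot X(t_i^-)=0$. By Lemma~\ref{lem.exist}, events close to a zero are not grazing. For $T>0$ let
\[
\mathcal{R}_T=\{\omega: T\notin\mathcal{E}\text{ and no event in }(0,T)\text{ is grazing}\}.
\]
For $\omega\in\mathcal{R}_T$, let $Y$ be the solution that equals $X$ up to time $T$ and receives no further updates.

\begin{lemma}\label{lem.smooth}
The set $\mathcal{R}_T$ is open. A point of $\mathcal{R}_T$ with $N$ zeros in $(0,T)$ has a neighborhood, restricting only $(\varphi,\theta_1,\dots,\theta_N)$, on which the following hold.
\begin{itemize}
\item[(a)] There are $N$ zeros in $(0,T)$. Each sample before $T$ is a fixed multiple of $\varphi(0)$ if it precedes all zeros, and of $e^{\ell_+\theta_j}$ if the latest zero is $z_j$. Here $\theta_j$ is lifted locally to $\R$.
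\item[(b)] The points of $\mathcal{E}\cap(0,T)$ are $C^1$ functions of $\omega$ with a common Lipschitz constant, and $|\dot X(t_i^-)|\ge c$ for $0<t_i<T$.
\item[(c)] $Y$ is Lipschitz in $(t,\omega)$ for bounded $t$, and is $C^1$ near every $(t,\omega)$ with $t\notin\mathcal{E}\cap[0,T]$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the following form of differentiable dependence. Let the right-hand side of $\mathrm{d}y/\mathrm{d}r=F(r,y,\omega)$ be bounded, measurable in $r$, and Lipschitz in $(y,\omega)$ uniformly in $r$. Suppose that, along every solution, $F(r,\cdot,\cdot)$ is $C^1$ near $(y(r),\omega)$ for almost every $r$. Then $y(r)$ is $C^1$ in $\omega$ and the initial value, with a jointly continuous derivative that solves the variational equation. The usual proof by Gronwall's inequality applies. Indeed, the linearization remainder divided by the size of the increment is bounded and tends to zero for almost every $r$, hence in $L^1$. The same is true of the increments of the coefficients of the variational equation.

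Split $[0,T]$ at finitely many event times into \emph{stages} of two kinds. A \emph{hold} has no point of $\mathcal{E}$ in its interior. A \emph{passage} is an interval $[s,s']$, $s>0$, around one zero $z_j$. Put $\eta=\max\{|X(s)|,|X(s')|\}$. We take the passage so short that every solution, ideal or with large $b$, whose past is close to that of $X$ at time $s$ crosses zero and reaches modulus $2\eta$ within time $\tau/2$, with speed at least $c$. This is possible because $f(0,X(z_j-\tau))\neq0$ and the held sample has modulus at most $2|x|+ae^{-bt}$.

We argue by induction over the stages, starting from the fact that $(t,\varphi)\mapsto\varphi(t)$ is $C^1$. On a hold, apply the fact above to the equation with a frozen sample, in steps of length $\tau/2$. The delayed term qualifies, because its exceptional set of times is countable. The frozen solution is thus $C^1$ in $(t,\omega)$. It leaves the interval allowed by the relative rule transversally, so the first exit time is $C^1$ by the implicit function theorem, and the exit occurs at the same endpoint for nearby $\omega$. On the last hold there is no exit up to time $T$, which is also an open condition.

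In a passage, substitute $x=wr$, $0\le r\le1$, in~\eqref{inverse}, where $w=X(s)$ before the zero and $w=X(s')$ after it. The equation becomes
\begin{equation}\label{scaled}
\frac{\mathrm{d}S}{\mathrm{d}r}=\frac{w}{f\big(wr,X(S-\tau)\big)+k\big(wQ_\mp(r)\big)}.
\end{equation}
The step functions $Q_\mp(r)\le2r$ do not depend on $\omega$, and $w$ has the form stated in (a). Since $S$ is strictly monotone, $S(r)-\tau\in\mathcal{E}$ for only countably many $r$. Hence $S(r)$ is $C^1$ in $\omega$, with a derivative bounded uniformly in $r$. The zero and the event times are values of $S$ at fixed $r$, which gives (b). Inverting $S$ gives (c).
\end{proof}

We next compute derivatives. Let $\omega\in\mathcal{R}_T$, let $\psi\in\mathcal{C}^1$ vanish at $0$, and let $v_\psi(t)=\partial_\psi Y(t)$, taken left-continuous. Write $f_x(t)$ and $f_y(t)$ for the partial derivatives along $Y$. The samples do not vary in the direction $\psi$, so $\dot v_\psi=f_xv_\psi+f_yv_\psi(\cdot-\tau)$ between events. Differentiating $Y(t_i)=x_i$ from each side gives $v_\psi(t_i^\pm)=-\dot X(t_i^\pm)\,\partial_\psi t_i$. In a passage $v_\psi=-\dot X\,\partial_\psi S$, so $v_\psi$ is continuous at the zeros. Consequently
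\begin{equation}\label{dt}
\partial_\psi t=-v_\psi(t)/\dot X(t^-)\qquad\text{for }t\in\mathcal{E}\cap(0,T),
\end{equation}
and at an event $v_\psi$ is multiplied by
\begin{equation}\label{J}
J_i=\frac{\dot X(t_i^+)}{\dot X(t_i^-)}=1+\frac{k(x_i)-k(x_{i-1})}{\dot X(t_i^-)}.
\end{equation}
We have $|J_i-1|\le C|x_i|$ and $\sum_{t_i<T}|x_i|<\infty$. Variation of constants therefore holds across the zeros:
\begin{equation}\label{voc}
v_\psi(t)=\int_0^tE(t,s)f_y(s)v_\psi(s-\tau)\dd s,\qquad E(t,s)=e^{\int_s^tf_x}\prod_{s<t_i<\min\{t,T\}}J_i .
\end{equation}

\begin{lemma}\label{lem.indep}
Let $\omega\in\mathcal{R}_T$, let $r_1<\dots<r_n$ be nonzero points of $[-\tau,\infty)$, and let $d_1,\dots,d_n$ be nonzero numbers. Then $\psi\mapsto\sum_ld_lv_\psi(r_l)$ does not vanish identically on any total set.
\end{lemma}

\begin{proof}
This is clear if $r_n<0$. Otherwise set $q(s)=0$ for $s\ge r_n$, and define $q$ on $[0,r_n)$, backward in steps of length $\tau$, by
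\begin{equation}\label{q}
q(s)=\sum_{r_l>s}d_lE(r_l,s)+\int_s^\infty m(t+\tau)E(t,s)\dd t,\qquad m=f_yq .
\end{equation}
Multiply by $f_y(s)v_\psi(s-\tau)$, integrate over $s\geq0$, and use~\eqref{voc}. The integrals over $[\tau,\infty)$ cancel, which leaves
\begin{equation}\label{dual}
\sum_{r_l>0}d_lv_\psi(r_l)=\int_0^\tau m(s)\psi(s-\tau)\dd s .
\end{equation}
The terms with $r_l<0$ are point evaluations of $\psi$, and cannot cancel a density. So if the functional vanishes on a total set, then $q=0$ almost everywhere on $[0,\tau]$. Off $\mathcal{E}\cup\{r_1,\dots,r_n\}$, the function $q$ is locally Lipschitz and satisfies
\begin{equation}\label{adj}
\dot q(s)=-f_x(s)q(s)-m(s+\tau).
\end{equation}
Since $f_y\neq0$, it follows that $q=0$ almost everywhere on $[\tau,2\tau]$, then on $[2\tau,3\tau]$, and so on. This contradicts $q(r_n^-)=d_n$.
\end{proof}

In the next two lemmas, $\nu$ is a diffuse measure with total set $D$, and ``almost every'' refers to $\nu\otimes\mathbb{P}$.

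\begin{lemma}\label{lem.generic}
For almost every $\omega$:
\begin{itemize}
\item[(a)] no event is grazing;
\item[(b)] no two points of $\mathcal{E}$ differ by a positive integer multiple of $\tau$;
\item[(c)] $J_i\neq0$ for every event $t_i>0$.
\end{itemize}
\end{lemma}

\begin{proof}
If some event is grazing, there is a first such event $t^*$. Take a rational $T$ between $t^*$ and the preceding event. Then $\omega\in\mathcal{R}_T$, $\dot Y(t^*)=0$, and $Y(t^*)=L$, where $L$ is one of the two trigger levels of the last sample. By Lemma~\ref{lem.indep}, $v_\psi(t^*)\ne0$ for some $\psi\in D$. On the line $\varphi+\xi\psi$ the level $L$ is locally constant, and the equation $Y=L$ defines locally a $C^1$ function $\xi(t)$. Grazing occurs only at its critical values, which form a null set by Sard's theorem. Countably many such functions suffice on each line, and there are countably many $T$ and $\psi$. This proves (a).

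Now let $F$ be a $C^1$ function of $\omega$ on an open set such that, at each point, $\partial_\psi F\neq0$ for some $\psi\in D$. Its zero set is null, because $\{F=0,\ \partial_\psi F\ne0\}$ meets each line parallel to $\psi$ in a discrete set. Cover the sets $\mathcal{R}_T$, $T$ rational, by countably many neighborhoods from Lemma~\ref{lem.smooth}. By~\eqref{dt} and Lemma~\ref{lem.indep}, the observation applies to $F=t'-t-n\tau$ for $t<t'$ in $\mathcal{E}$. This proves (b). Where $t_i-\tau\notin\mathcal{E}$, it also applies to $F=\dot X(t_i^+)=f(x_i,X(t_i-\tau))+k(x_i)$, since
\[
\partial_\psi F=f_y(t_i)\Big(v_\psi(t_i-\tau)-\frac{\dot X(t_i-\tau)}{\dot X(t_i^-)}\,v_\psi(t_i)\Big).
\]
This proves (c).
\end{proof}

The following lemma is the source of the independence of the phases.

\begin{lemma}\label{lem.twist}
For almost every $\omega$, we have $\partial z_{j+1}/\partial\theta_j\neq0$ for every $j\geq1$ such that $z_{j+1}$ exists.
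\end{lemma}

\begin{proof}
Work in a neighborhood from Lemma~\ref{lem.smooth} with $z:=z_{j+1}<T$. Let $q$ and $m$ be given by~\eqref{q} with $n=1$, $r_1=z$, and $d_1=-1/\dot X(z)$. By~\eqref{dt} and~\eqref{dual},
\begin{equation}\label{dz}
\partial_\psi z=\int_0^\tau m(s)\psi(s-\tau)\dd s .
\end{equation}

\emph{Step 1: $m$ is a Lipschitz function of $\theta_j$ with values in $L^1$.}
Change $\theta_j$ by $\varepsilon$, and mark the new objects with a tilde. Let $I_i$ be the closed interval between $t_i$ and $\tilde t_i$, let $I_*$ be the one between $z$ and $\tilde z$, and put
\[
W(s)=|\varepsilon|+\mathbf{1}_{I_*}(s)+\sum_{0<t_i<z}|x_i|\,\mathbf{1}_{I_i}(s).
\]
Lemma~\ref{lem.smooth} gives $\int_0^TW\le C|\varepsilon|$ and $|\tilde x_i-x_i|\le C|x_i||\varepsilon|$. It also shows that $f_x$, $f_y$, $d_1$, and $\dot X(t_i^-)$ change by $O(\varepsilon)$, uniformly. Hence $|\tilde J_i-J_i|\le C|x_i||\varepsilon|$ by~\eqref{J}. Comparing the products in~\eqref{voc} factor by factor yields, for $s<t<\min\{z,\tilde z\}$,
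\[
|\tilde E(t,s)-E(t,s)|\le C\big(W(s)+W(t)\big),\qquad|\tilde E(\tilde z,s)-E(z,s)|\le CW(s).
\]
Thus~\eqref{q} gives $|\tilde m(s)-m(s)|\le CW(s)+C\int_{s+\tau}^\infty|\tilde m-m|$. After finitely many backward steps,
\begin{equation}\label{mlip}
|\tilde m(s)-m(s)|\le CW(s),\qquad\int_0^T|\tilde m-m|\le C|\varepsilon| .
\end{equation}

\emph{Step 2: reduction to a mixed derivative.}
Fix $\psi\in D$, and restrict $z$ to a plane with coordinates $(\xi,\theta_j)$, where $\xi$ runs in the direction $\psi$. By~\eqref{dz} and~\eqref{mlip}, $\partial_\xi z$ is Lipschitz in $\theta_j$. The mixed second difference of $z$ over a small rectangle is therefore bounded by a constant times its area, so $\partial_{\theta_j}z$ is Lipschitz in $\xi$. Both mixed derivatives exist almost everywhere and equal the distributional one. Moreover, $\partial_\xi\partial_{\theta_j}z=0$ almost everywhere on $\{\partial_{\theta_j}z=0\}$. Hence almost every $\omega$ with $\partial_{\theta_j}z=0$ satisfies
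\begin{equation}\label{mixed}
\partial_{\theta_j}\partial_\psi z=0\qquad\text{for all }\psi\in D .
\end{equation}
It remains to show that~\eqref{mixed} is impossible at a point with the properties in Lemma~\ref{lem.generic}.

\emph{Step 3: \eqref{mixed} forces $q$ to vanish at the events just after $z_j$.}
By~\eqref{mlip}, along some sequence $\varepsilon\to0$ the functions $\Delta_\varepsilon=(\tilde m-m)/\varepsilon$ converge weakly to a signed measure $\Delta$ on $[0,T]$. By~\eqref{dz} and~\eqref{mixed}, $\Delta=0$ on $[0,\tau)$.

Suppose that $\Delta=0$ on an open interval $I\subset(0,z_j)\setminus\mathcal{E}$. On $I$ the continuous coefficients $f_x,f_y$ do not depend on $\theta_j$. For $\phi\in C^1_c(I)$, equation~\eqref{adj} gives
\[
\int\phi(s)\Delta_\varepsilon(s+\tau)\dd s=\int\frac{\dot\phi-f_x\phi}{f_y}\,\Delta_\varepsilon\dd s\longrightarrow0 .
\]
So $\Delta=0$ on $I+\tau$. None of the points $z_j-\tau,z_j-2\tau,\dots$ lies in $\mathcal{E}$, by Lemma~\ref{lem.generic}(b). Hence $\Delta$ vanishes in a neighborhood of $z_j$.

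Let $t_i\in(z_j,z)$ be an event. By~\eqref{q}, $m(t_i^-)=J_im(t_i^+)$. Near $t_i$, \eqref{mlip} shows that $\Delta_\varepsilon$ is bounded outside $I_i$. The functions $m$ and $\tilde m$ are uniformly Lipschitz on each side of their jumps. Integrating over $I_i$, we find
\[
\Delta(\{t_i\})=(J_i-1)\,m(t_i^+)\,\partial_{\theta_j}t_i .
\]
For $t_i$ close to $z_j$ we have $J_i\ne1$, because $k'(0)\neq0$. We also have $\partial_{\theta_j}t_i>0$. Indeed, in~\eqref{scaled} after $z_j$, neither $S(0)=z_j$ nor the past of $X$ depends on $\theta_j$, while $\partial_{\theta_j}w=\ell_+w$. The variational equation gives $\partial_{\theta_j}S(r)=O(r)$, so the derivative of the denominator is $O(r)$, and
\[
\partial_{\theta_j}S(r)=\ell_+\big(S(r)-z_j\big)+O(r^2)>0\qquad\text{for small }r>0 .
\]
We conclude that $q(t_i^\pm)=0$ for all events in a right neighborhood of $z_j$.

\emph{Step 4: contradiction.}
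Let $n\ge1$ be the largest integer with $z_j+n\tau<z$. By Lemma~\ref{lem.generic}(b), $q$ is continuous near $z_j+\tau,\dots,z_j+n\tau$. If $q$ tends to zero at both ends of an open interval disjoint from $\mathcal{E}$, then~\eqref{adj} shows that $e^{\int f_x}m(\cdot+\tau)$ has zero integral over that interval. So Step~3 implies that zeros of $q$ accumulate from the right at $z_j+\tau$. Repeating the argument, they do so at $z_j+n\tau$. But for $z_j+n\tau<s<z$, equation~\eqref{q} reads $q(s)=d_1E(z,s)$, which is nonzero by Lemma~\ref{lem.generic}(c).
\end{proof}

\section{Selection of the Phases}\label{Sec4}

Suppose that the state increases and the absolute threshold is frozen at $1$. Then a sample $y$ is preceded by the sample
\[
g(y)=y-\gamma(y,1).
\]
The next lemma compares the linearizations of $g$ at $-\infty$ and $+\infty$. The construction is that of the Mather invariant of an interval diffeomorphism~\cite{Ma}.

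\begin{lemma}\label{lem.M}
There are increasing, locally Lipschitz homeomorphisms $\Phi_\pm$ of $\R$ such that $\Phi_\pm\circ g=\Phi_\pm-1$,
\begin{equation}\label{Phi}
\Phi_\pm(y)=\pm\ell_\pm^{-1}\ln|y|+O(1/|y|)\ \text{ as }y\to\pm\infty,\qquad\text{and}\qquad\Phi_-'(y)\le\frac{C}{1+|y|}\ \text{ a.e. on }\R .
\end{equation}
The map $M=\Phi_+\circ\Phi_-^{-1}$ satisfies $M(s+1)=M(s)+1$. It is $C^1$ except at one point modulo $1$ at most, and $c\le M'\le C$.
\end{lemma}

\begin{proof}
We have $1-\rho\le g'\le1+\rho$, and $g$ is $C^1$ except at $0$ when $p=1$. Since $y-g(y)\ge\max\{1,\rho|y|\}$, forward orbits tend to $-\infty$ and backward orbits tend to $+\infty$, geometrically fast. For $\pm y>0$,
\[
0<(1\mp\rho)y-g(y)\le1,\qquad g'(y)=1\mp\rho+O\big((1+|y|)^{-1}\big).
\]
The first estimate shows that
\[
P_+=\lim_{n\to\infty}(1-\rho)^ng^{-n},\qquad P_-=-\lim_{n\to\infty}(1+\rho)^{-n}g^{n}
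\]
exist and satisfy $|y|<P_\pm(y)\le|y|+1/\rho$ for $\pm y\ge0$. They obey $P_\pm\circ g=(1\mp\rho)P_\pm$, so they are positive everywhere. By the second estimate, the products that represent their derivatives converge locally uniformly. Thus $P_\pm$ is $C^1$ off the orbit of $0$, and $c\le\pm P_\pm'\le C$ for $\pm y\ge0$.

Put $\Phi_\pm=\pm\ell_\pm^{-1}\ln P_\pm$. All assertions follow, except the bound on $\Phi_-'$ for $y>0$. That bound follows from $\Phi_-=M^{-1}\circ\Phi_+$.
\end{proof}

We regard $M$ also as a map of $\T$. For $\varphi\in\mathcal{P}$ and $b>0$, define a sequence $\theta^b(\varphi)$ recursively. Suppose that the ideal solution with phases $\theta_1^b,\dots,\theta_{j-1}^b$ has a $j$th zero $z_j$. Let $\iota_j\in\T$ be the common value of $\ell_-^{-1}\ln|x_i|$ modulo $1$ for the samples just before $z_j$, and set
\begin{equation}\label{phase}
\theta_j^b=A_j+M(B_j-\iota_j),\qquad(A_j,B_j)=\Big(\frac{\ln a-bz_j}{\ell_+},\frac{\ln a-bz_j}{\ell_-}\Big)\in\T^2 .
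\end{equation}
If there is no $j$th zero, set $\theta_j^b=0$.

\begin{lemma}\label{lem.approx}
Each point of $\mathcal{R}_T$ has a neighborhood $\mathcal{W}$ as in Lemma~\ref{lem.smooth} such that, for all large $b$,
\[
\max_{[0,T]}\big|x^b(\varphi)-X(\varphi,\theta^b(\varphi))\big|\le Ce^{-cb}\qquad\text{whenever }(\varphi,\theta^b(\varphi))\in\mathcal{W}.
\]
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $Ce^{-cb}$, uniformly on $\mathcal{W}$. Such errors may be multiplied by powers of $b$. We prove by induction over the stages that each initial point $s$ of a stage corresponds to an event $s^b\approx s$ of $x^b$, and that $x^b\approx X$ up to that time. This is true for $s=0$.

\emph{A hold $[s,s']$.} Let $Y$ and $Y^b$ be the continuations with samples frozen at $s$ and $s^b$. Gronwall's inequality gives $Y^b\approx Y$. Compare
\[
F(t)=|X(s)-Y(t)|-\rho|Y(t)|,\qquad F^b(t)=|x^b(s^b)-Y^b(t)|-\gamma\big(Y^b(t),ae^{-bt}\big).
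\]
We have $F^b\le F+Ce^{-cb}$ throughout the hold, and $F^b\approx F$ near $s'>0$. If $s'$ is an event, then for some $\delta>0$ we have $F\le-c$ on $[s,s'-\delta]$ and $\dot F\ge c$ on $[s'-\delta,s'+\delta]$, uniformly on a small $\mathcal{W}$. So the first zero of $F^b$ is $\approx s'$. On the last hold $F\le-c$, and $x^b$ has no further event up to time $T$.

\emph{A passage $[s,s']$ around $z_j$.} Since $\gamma$ is even in $x$, we may assume that the state increases. Let $z^b$ be the zero of $x^b$, let $h=ae^{-bz^b}$, and let $w_0<w_1<\cdots$ be the samples of $x^b$ in the passage, so that $w_0\approx X(s)$. The speed is at least $c$, and the passage is bounded away from $t=0$. Hence
\[
|ae^{-bt}-h|\le\kappa|x^b(t)|\qquad\text{with }\kappa\approx0 .
\]
Put $y_i=w_i/h$. The function $\gamma$ is homogeneous and $1$-Lipschitz in its second argument, so~\eqref{rule} gives $|y_i-g(y_{i+1})|\le\kappa|y_{i+1}|$. Since $1+|g(y)|\ge(1-\rho)|y|$, the derivative bound in~\eqref{Phi} yields
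\[
\Phi_-(y_{i+1})-\Phi_-(y_i)=1+O(\kappa).
\]
The same bound gives $\Phi_-(y_i)=O(b)$, so the passage contains $O(b)$ events. Summing,
\[
\Phi_-(y_i)\approx\Phi_-(y_0)+i\approx\ell_-^{-1}\big(\ln h-\ln|X(s)|\big)+i .
\]
The asymptotics in~\eqref{Phi} and the identity $\Phi_+=M\circ\Phi_-$ now give
\begin{align}
\ln|w_i|&\approx\ln|X(s)|-i\ell_- &&\text{if }w_i\le-\sqrt h,\label{in}\\
\frac{\ln w_i}{\ell_+}&\approx\frac{\ln h}{\ell_+}+M\Big(\frac{\ln h-\ln|X(s)|}{\ell_-}\Big)+i &&\text{if }w_i\ge\sqrt h.\label{out}
\end{align}
The remaining samples, and their immediate neighbors, are $\approx0$.

Let $S^b$ be the inverse function of $x^b$ in the passage, and let $Q^b(x)$ be its held sample. Gronwall's inequality in~\eqref{inverse} gives
\begin{equation}\label{gron}
|S^b(x)-S(x)|\le Ce^{-cb}+C\int_{\max\{w_0,X(s)\}}^{x}|Q^b-Q| .
\end{equation}
By~\eqref{in}, the integral is $\approx0$ for $x\le0$. Hence $z^b\approx z_j$, and so $\ln h\approx\ln a-bz_j$. Comparing~\eqref{out} with~\eqref{phase}, we obtain $\ell_+^{-1}\ln w_i\approx\theta_j^b$ modulo $1$, with increments $\approx1$. Thus the outgoing samples of $x^b$ match those of $X$, and the integral in~\eqref{gron} is $\approx0$ up to $x=X(s')$. It follows that $x^b\approx X$ in the passage and that $x^b$ has an event at a time $\approx s'$.
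\end{proof}

The last lemma concerns the recursion~\eqref{phase} alone.

\begin{lemma}\label{lem.equi}
Let $U$ be a bounded open interval and $I=I_1\times\dots\times I_N$ a product of open arcs of $\T$. Let $\zeta_j$ and $\iota_j$ be real $C^1$ functions of $(\xi,\theta_1,\dots,\theta_{j-1})\in\overline U\times\T^{j-1}$ such that $\partial_\xi\zeta_1\neq0$ and $\partial_{\theta_j}\zeta_{j+1}\ne0$, $j<N$, on $\overline U\times\overline I$. Define $\theta^\Lambda(\xi)\in\T^N$ by~\eqref{phase}, with $bz_j$ replaced by $s_j=\Lambda\zeta_j$. Then, for $K\in C_c(U\times I)$ and $\varrho\in L^1(U)$,
\[
\lim_{\Lambda\to\infty}\int_UK\big(\xi,\theta^\Lambda(\xi)\big)\varrho(\xi)\dd\xi=\int_U\int_{\T^N}K(\xi,\theta)\varrho(\xi)\dd\theta\dd\xi .
\]
\end{lemma}

\begin{proof}
Approximating $\varrho$ by continuous functions and absorbing them in $K$, we may take $\varrho=1$. Put $Z_j=(A_j,B_j)$. The first formula in~\eqref{phase} expresses $\theta_j$ as a Lipschitz function $\vartheta_j(\xi,Z_1,\dots,Z_j)$ that does not depend on $\Lambda$. If the $Z_j$ are independent and uniform, then so are the $\vartheta_j$, because $A_j$ enters $\vartheta_j$ as a translation.

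Let $\Omega_j\subset U\times\T^{2j}$ be the open set on which $\vartheta_l\in I_l$ for all $l\le j$, and let $\Omega_0=U$. It suffices to prove, by induction on $j$, that the image of $\mathrm{d}\xi$ under $\xi\mapsto(\xi,Z_1,\dots,Z_j)$ converges to Lebesgue measure on test functions in $C_c(\Omega_{j-1}\times\T^2)$. By Assumption~\ref{A}(iii), a nontrivial character of $\T^2$ evaluated at $Z_j$ is a constant times $e^{\mathrm{i}\lambda s_j}$ with $\lambda\ne0$. The trivial character is covered by the induction hypothesis. So we must show that
\begin{equation}\label{weyl}
\int_UK_0(\xi,Z_1,\dots,Z_{j-1})\,e^{\mathrm{i}\lambda s_j}\dd\xi\longrightarrow0\qquad\text{for }K_0\in C_c(\Omega_{j-1}).
\end{equation}

As functions of $\xi$, both $Z_l$ and $\theta_l$ have Lipschitz constants $O(\Lambda^l)$. For large $\Lambda$ and almost every $\xi$ with $(\xi,Z_1,\dots,Z_{j-1})\in\Omega_{j-1}$, successive differentiation gives
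\begin{equation}\label{rate}
\frac{\mathrm{d}s_j}{\mathrm{d}\xi}=\Lambda^j\big(\Gamma_j+O(\Lambda^{-1})\big),\qquad
\Gamma_j=(-1)^{j-1}\partial_\xi\zeta_1\prod_{l<j}\Big(\frac1{\ell_+}+\frac{M'(B_l-\iota_l)}{\ell_-}\Big)\partial_{\theta_l}\zeta_{l+1}.
\end{equation}
The possible corner of $M$ is met only for a null set of $\xi$, since~\eqref{rate} for the index $l$ shows that $B_l-\iota_l$ has nonzero derivative. As a function on $\Omega_{j-1}$, $\Gamma_j$ is independent of $\Lambda$, bounded, bounded away from zero, and continuous almost everywhere. For $K_1\in C_c^1(\Omega_{j-1})$,
\[
0=\Lambda^{-j}\int_U\frac{\mathrm{d}}{\mathrm{d}\xi}\big(K_1e^{\mathrm{i}\lambda s_j}\big)\dd\xi=\mathrm{i}\lambda\int_UK_1\Gamma_je^{\mathrm{i}\lambda s_j}\dd\xi+O(\Lambda^{-1}).
\]
The function $|K_0-K_1\Gamma_j|$ is bounded, compactly supported, and continuous almost everywhere, so the induction hypothesis applies to it. The upper limit of the modulus in~\eqref{weyl} is therefore at most $\|K_0-K_1\Gamma_j\|_{L^1(\Omega_{j-1})}$. Choosing $K_1$ close to $K_0/\Gamma_j$ in $L^1$ makes this arbitrarily small.
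\end{proof}

\section{Main Results}\label{Sec5}

Let $\mathcal{G}_T$ be the open subset of $\mathcal{R}_T$ on which $\partial z_{j+1}/\partial\theta_j\neq0$ whenever $z_{j+1}<T$. Call $\varphi\in\mathcal{P}$ \emph{typical} if
\begin{equation}\label{typical}
\mathbb{P}\Big((\varphi,\Theta)\in\bigcup_{T>n}\mathcal{G}_T\Big)=1\qquad\text{for every }n\in\mathbb{N}.
\end{equation}
This property involves none of $a$, $b$, and $p$.

\begin{theorem}\label{Thm1}
Suppose that Assumption~\ref{A} holds. The typical initial functions form a dense $G_\delta$ subset of $\mathcal{P}$ that has full measure for every diffuse measure. For each typical $\varphi$, all $a>0$ and $p\ge1$, and every bounded continuous $H:\mathcal{X}\to\R$,
\begin{equation}\label{main}
\lim_{\Lambda\to\infty}\frac1\Lambda\int_0^\Lambda H\big(x^b(\varphi)\big)\dd b=\mathbb{E}\,H\big(X(\varphi,\Theta)\big).
\end{equation}
If, in addition, the relative rule started from $\varphi$ reaches a zero $z_1$, then the limit law has no atoms, and for no $T>z_1$ does $x^b(\varphi)$ converge uniformly on $[0,T]$ as $b\to\infty$.
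\end{theorem}

\begin{proof}
Full measure follows from Lemmas~\ref{lem.generic} and~\ref{lem.twist} and Fubini's theorem. The example~\eqref{gauss} then gives density. The probability in~\eqref{typical} is lower semicontinuous in $\varphi$, so the typical set is a $G_\delta$.

We prove~\eqref{main} in a form that will be used again. Let $U$ be an open interval, let $\beta:U\to(0,\infty)$ and $\xi\mapsto\varphi_\xi\in\mathcal{P}$ be affine, and let $\varrho$ be a probability density on $U$. Suppose that, for $\varrho$-almost every $\xi$, the function $\varphi_\xi$ is typical, and either $z_1$ does not exist or $\mathrm{d}(\beta z_1)/\mathrm{d}\xi\neq0$. We claim that
\begin{equation}\label{claim}
\lim_{\Lambda\to\infty}\int_UH\big(x^{\Lambda\beta(\xi)}(\varphi_\xi)\big)\varrho(\xi)\dd\xi=\int_U\mathbb{E}\,H\big(X(\varphi_\xi,\Theta)\big)\varrho(\xi)\dd\xi .
\end{equation}
This is a statement of weak convergence. We may therefore assume that $|H|\le1$ and that $H$ is a Lipschitz function of the restriction of the path to some interval $[-\tau,T_0]$.

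Give $(\xi,\theta)$ the law $\varrho\,\mathrm{d}\xi\otimes\mathbb{P}$. Almost surely, $(\varphi_\xi,\theta)\in\mathcal{G}_T$ for all $T$ outside the countable set $\mathcal{E}$. By Fubini's theorem, we can fix $T>T_0$ for which this inclusion holds almost surely. Let $\mathcal{O}_N\subset U\times\T^N$ be the open set on which $(\varphi_\xi,\theta)\in\mathcal{G}_T$, there are exactly $N$ zeros before $T$, and $\mathrm{d}(\beta z_1)/\mathrm{d}\xi\ne0$ if $N\ge1$. As subsets of $U\times\T^{\mathbb{N}}$, these sets are disjoint and have total probability one.

Let $\varepsilon>0$. By a partition of unity, choose finitely many continuous functions $\Pi_n\ge0$ with $\sum_n\Pi_n\le1$ and total expectation greater than $1-\varepsilon$. We take each $\Pi_n$ to be compactly supported in a box that is relatively compact in some $\mathcal{O}_N$ and small enough for Lemma~\ref{lem.approx}.

On such a box, put $\zeta_j=\beta z_j$, and extend $\zeta_j$ and a lift of $\iota_j$ to $C^1$ functions of all $(\theta_1,\dots,\theta_{j-1})$. The hypotheses of Lemma~\ref{lem.equi} hold. Put $b=\Lambda\beta(\xi)$. Because the recursion is triangular, $\theta^\Lambda(\xi)$ coincides with the first $N$ terms of $\theta^b=\theta^b(\varphi_\xi)$ whenever either lies in the box. Lemmas~\ref{lem.approx} and~\ref{lem.equi}, the latter being unnecessary for $N=0$, now give
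\begin{align*}
\int_U\Pi_n(\xi,\theta^b)H\big(x^b(\varphi_\xi)\big)\varrho\dd\xi
&=\int_U\Pi_n(\xi,\theta^b)H\big(X(\varphi_\xi,\theta^b)\big)\varrho\dd\xi+o(1)\\
&\longrightarrow\int_U\mathbb{E}\big[\Pi_n(\xi,\Theta)H\big(X(\varphi_\xi,\Theta)\big)\big]\varrho\dd\xi .
\end{align*}
The same limit with $H=1$ shows that the weight $1-\sum_n\Pi_n(\xi,\theta^b)$ has integral less than $\varepsilon$ for large $\Lambda$. The two sides of~\eqref{claim} thus differ asymptotically by at most $2\varepsilon$, which proves the claim.

Taking $U=(0,1)$, $\varrho=1$, $\beta(\xi)=\xi$, and $\varphi_\xi=\varphi$ gives~\eqref{main}, because $\mathrm{d}(\beta z_1)/\mathrm{d}\xi=z_1>0$.

Finally, $k$ is injective near $0$. So just after $z_j$, the derivative of $X$ jumps exactly at the events, and the path of $X$ determines $\theta_j$. In particular, the law of $X(\varphi,\Theta)|_{[0,T]}$ has no atoms when $T>z_1$. If $x^b(\varphi)$ converged on $[0,T]$, then~\eqref{main} would make this law a point mass.
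\end{proof}

A small uncertainty in the initial function can replace the average over $b$.

\begin{theorem}\label{Thm2}
Suppose that Assumption~\ref{A} holds, and let $a>0$ and $p\geq1$. Let $\varphi$ be a random element of $\mathcal{P}$ with a diffuse law, independent of $\Theta$. Then $x^b(\varphi)$ converges in law in $\mathcal{X}$ to $X(\varphi,\Theta)$ as $b\to\infty$.
\end{theorem}

\begin{proof}
Let $\nu$ be the law of $\varphi$, and let $D=\{\psi_1,\psi_2,\dots\}$ be its total set. Divide the typical functions into Borel sets $\mathcal{A}_n$ as follows. If $z_1$ exists, put $\varphi$ in $\mathcal{A}_n$ for the first $n$ with $\partial_{\psi_n}z_1\neq0$. Such an $n$ exists by~\eqref{dt} and Lemma~\ref{lem.indep}. Otherwise put $\varphi$ in $\mathcal{A}_1$.

The restriction of $\nu$ to $\mathcal{A}_n$ is a mixture of absolutely continuous probability measures carried by the intersections of $\mathcal{A}_n$ with lines parallel to $\psi_n$. Apply~\eqref{claim} on each line with $\beta=1$. Dominated convergence allows us to integrate over the lines and sum over $n$.
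\end{proof}

\begin{remark}
Formula~\eqref{rate} explains how one parameter produces a sequence of independent variables. For fixed $\varphi$, within the boxes used above, the $j$th phase varies with $b$ at a rate of order $b^{j-1}$. It therefore winds many times around $\T$ while the earlier phases hardly move. The delay is essential. If $f$ does not depend on its second argument, the relative rule gives $|\dot X|\le C|X|$, so the state never reaches zero.
\end{remark}

\begin{remark}
The results of~\cite{ZGB1,ZGB2} bound the solution for each fixed $b$. Theorems~\ref{Thm1} and~\ref{Thm2} identify its law as $b\to\infty$, and need no Lyapunov hypothesis. In~\eqref{phase}, the parameters $a$ and $p$ enter through a translation and through the map $M$, and both disappear in the limit. Thus, although individual continuations depend on the regularization as in~\cite{JELS}, their distribution is the same for the whole family~\eqref{rule}.
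\end{remark}

\section{An Illustrative Example}\label{Sec6}

Consider the system
\begin{equation}\label{ex}
\dot x(t)=-x(t-1)-4x(t_i),\qquad\text{with events when}\quad|\epsilon(t)|=0.2|x(t)|+ae^{-bt},
\end{equation}
where $\epsilon(t)=x(t_i)-x(t)$. Assumption~\ref{A} holds with $p=1$ and $\rho=0.2$. The functional
\[
V=|x(t)|+3\int_{t-1}^te^{-(t-s)}|x(s)|\dd s
\]
satisfies
\[
\mathrm{D}^+V\le-V+(1-3e^{-1})|x(t-1)|+4|\epsilon|\le-V+4|\epsilon| .
\]
The hypotheses of \cite[Theorem~1]{ZGB2} hold with $\alpha_1(s)=s$, $\chi(s)=4s$, $\mu=1$, and $\sigma=0.8$. Hence~\eqref{ex} is globally asymptotically stable for all $a,b>0$.

Every ideal solution has infinitely many zeros. Indeed, suppose that $X>0$ on $[s-1,s+2]$ with $s\ge0$. Then $\dot X(t)\le-X(t-1)<0$ on $[s,s+2]$, and
\[
X(s+2)\le X(s+1)-\int_s^{s+1}X(t)\dd t<0,
\]
a contradiction. The negative case is symmetric. So for every typical $\varphi$, the limit path in~\eqref{main} determines the entire infinite sequence $\Theta_1,\Theta_2,\dots$.

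The first phase can be written down. Take $\varphi\equiv1$. The ideal solution decreases through the samples $1.2^{-i}$ and reaches zero at
\[
z_1=\frac16\sum_{i\ge0}\frac1{4+1.2^{\,i}}=0.38\ldots
\]
For $p=1$ we have $P_-(y)=1/\rho-y$ and $P_+(y)=1/\rho+y$ on $[-1,0]$. Let $h=ae^{-bz_1}$, and let $w$ be the unique integer power of $1.2$ in $[5h,6h)$. Then~\eqref{phase} selects the outgoing samples
\[
-(10h-w)\,1.25^{\,n},\qquad\text{that is,}\qquad\theta_1^b=\frac{\ln(10h-w)}{\ln1.25}\pmod1 .
\]
This is a quasi-periodic function of $b$. On $[z_1,0.62]$ we have $|X|<1/4$ and $\dot X<0$ for every phase, so no event is grazing. The proof of Theorem~\ref{Thm1} therefore applies to this particular initial function on $[0,0.6]$. The solutions of~\eqref{ex} do not converge there as $b\to\infty$, although the term $ae^{-bt}$ tends to zero at every positive time.

\section{Conclusions}\label{Sec7}

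For scalar delay systems satisfying Assumption~\ref{A} and generic positive initial functions, increasing the rate $b$ in the triggering condition of~\cite{ZGB1,ZGB2} selects a probability law on the continuations through the Zeno times, with one independent uniform phase for each zero of the state. We have not treated sign-changing initial functions, several delays, or the countably many resonant values of $\rho$, and the proof gives no rate of convergence in~\eqref{main}.

\end{document}
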